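# A Three-State Proof of the Expected Performance Guarantee for Greedy Dynamic State Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*— We revisit the greedy strategy of Maillet, Xu, Ozay and Murray for estimating the discrete state of an aircraft electric system by active sensing. The states and actions are finite in number, the state is fixed, the measurements are noiseless, and the prior is arbitrary. We give a short, self-contained proof that the expected uncertainty reduction after $k$ greedy steps is at least $1-1/e$ times that of any $k$-step strategy. The key step is a count on three states, which replaces both the verification of adaptive submodularity and the theory built on it. The guarantee holds in expectation, given the initial measurement. A two-generator circuit shows that it cannot hold for each true state separately.**

## I. INTRODUCTION AND MOTIVATION

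An aircraft that depends on electric power must locate faults quickly, and it carries only a few sensors with which to do so. Maillet, Xu, Ozay and Murray [1] proposed to gain information by opening and closing contactors, each time choosing the configuration that is expected to rule out the most probability mass. Their main theorem says that this greedy strategy achieves a fraction $1-1/e$ of the best possible uncertainty reduction.

The known proofs have two layers. The first shows that the expected benefit of an action decreases as candidate states are eliminated. [1] and [2] do this by differentiating a rational function, and [3] by comparing fractions term by term, extending the two-outcome case of [4]. The second layer is the greedy theorem of Golovin and Krause [2] for adaptive submodular functions. The same route is followed in [5] for active learning and, in a weakened form, in [6] for faulty sensors.

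The goal of this paper is to prove the guarantee directly. The expected uncertainty reduction is proportional to the probability that a strategy tells two independent random states apart. By drawing a *third* state, we show that no step of any strategy separates the pair with higher probability than the best single action does. The theorem then follows in a few lines, and no outside result is used.

Several ingredients are borrowed. The description by two random states appears as collision probability in [3], [4] and as Gibbs error in [5], and separated pairs are also counted in [7], [8]. The fact that a test which distinguishes two states distinguishes any third from one of them is used in [8] for a different algorithm and objective. The final recursion is that of Nemhauser, Wolsey and Fisher [9]. The inequality in Proposition 2 also follows from [2], and close relatives for trees that identify the state appear in [3], [4]. Our contribution is its proof through Lemma 1, which we have not found in earlier work.

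One point of interpretation is needed. Theorem 1 of [1] is worded "for any true state", but its proof gives an inequality between *expected* rewards, which is also the form stated in [6]. We prove that inequality in full, conditionally on the initial measurement produced by any true state of positive probability. Read as a comparison of the reductions realized at a single state, the statement is false (Section IV).

## II. PROBLEM SETUP

### A. General problem description

A circuit contains generators, rectifier units, contactors and voltage sensors. Its unknown *state* lists the condition of the components that the controller cannot set. An *action* is a configuration of the controllable contactors, and its *outcome* is the vector of sensor readings. The state does not change during estimation, and the state and action together determine the outcome. The proof uses nothing else about the circuit.

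### B. Mathematical formulation

Let $\Omega$ be a finite set of states with an arbitrary prior $\mathbb P$, and let $\mathcal V$ be a finite set of actions. Action $v$ in state $x$ has outcome $\mu(v,x)$. Estimation starts with a given action $v_0$ and its outcome $y_0$. The *history* after $t$ further steps is

$$\psi_t=((v_0,y_0),\dots,(v_t,y_t)).$$

A *strategy* $\pi$ maps each history to the next action, $v_{t+1}=\pi(\psi_t)$. A strategy that stops early is regarded as repeating $v_0$, which reveals nothing.

The states consistent with $\psi_t$ form the set

$$S_t=\{x\in\Omega : \mu(v_i,x)=y_i \text{ for } 0\le i\le t\},$$

and the posterior is $\mathbb P[\,\cdot\mid S_t]$. Equal histories lead to equal next actions. By induction on $t$, therefore, $S_t$ is exactly the set of states on which the run of $\pi$ produces $\psi_t$.

Fix a true state $x_0$ with $\mathbb P[x_0]>0$. It determines $\psi_0$ and $S_0$. The reward in [1] is $-\mathbb P[S_t]$, and the *uncertainty reduction* is its increase, $\mathbb P[S_0]-\mathbb P[S_t]$. We write

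$$R_t(\pi)=\mathbb E\big[\mathbb P[S_0]-\mathbb P[S_t]\;\big|\;\psi_0\big]$$

for its mean when $\pi$ is run on a state drawn from $\mathbb P[\,\cdot\mid S_0]$.

An action $v$ *splits* two states $x,x'$ if $\mu(v,x)\ne\mu(v,x')$. A strategy *separates* $x,x'\in S_0$ *within $t$ steps* if its runs on them have different histories $\psi_t$. It separates them *at step $i$* if the two runs share $\psi_{i-1}$ and their common $i$-th action splits them.

For a set $S$ of positive mass, $\Pr_S$ denotes probability when $X_1,X_2,X_3$ are drawn independently from $\mathbb P[\,\cdot\mid S]$.

## III. STRATEGY

In this section we recall the greedy strategy and prove its guarantee.

### A. Greedy strategy

After observing $\psi_t$, the strategy $\pi_{greedy}$ takes an action that maximizes the expected mass eliminated in one step,

$$\Delta(v\mid\psi_t)=\mathbb E\Big[\,\mathbb P\big[\{x\in S_t:\mu(v,x)\neq\mu(v,X)\}\big]\;\Big|\;\psi_t\Big],$$

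where $X$ is the unknown state. Ties are broken arbitrarily. This is rule (9) of [1].

### B. Performance guarantees

We first express both $R_t$ and $\Delta$ in terms of a random pair.

**Proposition 1:** For every strategy $\pi$, action $v$ and history $\psi_t$ of positive probability,

$$R_t(\pi)=\mathbb P[S_0]\;\Pr\nolimits_{S_0}[\pi\text{ separates }X_1,X_2\text{ within }t\text{ steps}],\tag{1}$$

$$\Delta(v\mid\psi_t)=\mathbb P[S_t]\;\Pr\nolimits_{S_t}[v\text{ splits }X_1,X_2].\tag{2}$$

*Proof:* Every $B\subseteq S$ satisfies $\mathbb P[B]=\mathbb P[S]\Pr_S[X_2\in B]$. Let $X_1$ play the unknown state, and let $B$ be the set of eliminated states. For (1), $B$ consists of the states of $S=S_0$ that $\pi$ separates from $X_1$ within $t$ steps. For (2), it consists of the states of $S=S_t$ that $v$ splits from $X_1$. Average over $X_1$. ∎

By (2), the greedy action attains $\delta(S_t)$, where

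$$\delta(S)=\max_{v\in\mathcal V}\;\Pr\nolimits_S[v\text{ splits }X_1,X_2].$$

The difficulty in comparing another strategy with $\delta(S)$ is that its action depends on the pair being tested. The next lemma lets us use the action chosen for a third state instead. Let $v_i(x)$ denote the $i$-th action of $\pi$ in its run on $x$.

**Lemma 1:** Fix a strategy $\pi$, a step $i\ge1$, and states $x_1,x_2,x_3\in S_0$, not necessarily distinct. Let $a$ count how many of the three pairs $\pi$ separates at step $i$. Let $b$ count the indices $j$ for which $v_i(x_j)$ splits the other two states. Then $a\le b$.

*Proof:* Group the three runs by their history $\psi_{i-1}$. Runs in the same group take the same action at step $i$, and only a pair within a group can be separated at that step.

- *One group.* All three runs take the same action, and $a$ and $b$ both count the pairs that it splits.
- *Two groups,* say $\{1,2\}$ and $\{3\}$. Then $a\le 1$. If $a=1$, the action $v_i(x_1)=v_i(x_2)$ gives $x_1$ and $x_2$ different outcomes. It therefore splits $x_3$ from at least one of them, so $b\ge1$.
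- *Three groups.* Then $a=0$. ∎

**Proposition 2:** For every strategy $\pi$, every $k\ge1$, and every $S\subseteq S_0$ of positive mass,

$$\Pr\nolimits_S[\pi\text{ separates }X_1,X_2\text{ within }k\text{ steps}]\le k\,\delta(S).$$

*Proof:* Apply Lemma 1 to $X_1,X_2,X_3$ and take expectations. By symmetry, the three terms in each count have the same mean. Dividing by three gives

$$\Pr\nolimits_S[\pi\text{ separates }X_1,X_2\text{ at step }i]\le\Pr\nolimits_S[v_i(X_3)\text{ splits }X_1,X_2].$$

The right side is at most $\delta(S)$, because the action $v_i(X_3)$ is independent of $(X_1,X_2)$. Sum over $i=1,\dots,k$. ∎

**Theorem 1:** In the setting of Section II-B, let $\psi_0$ be the initial history of any true state of positive probability. For every strategy $\pi$ and all integers $k,l\ge1$, the expected uncertainty reductions given $\psi_0$ satisfy

$$R_l(\pi_{greedy})\;\ge\;\Big(1-\big(1-\tfrac1k\big)^l\Big)R_k(\pi)\;\ge\;\big(1-e^{-l/k}\big)R_k(\pi).$$

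In particular, $R_k(\pi_{greedy})\ge(1-1/e)\,R_k(\pi)$.

*Proof:* Write $\Pr$ for $\Pr_{S_0}$. Let $A$ be the event that $\pi$ separates $X_1,X_2$ within $k$ steps, and $G_t$ the event that $\pi_{greedy}$ separates them within $t$ steps. Put $r=\Pr[A]$ and $g_t=\Pr[G_t]$, so that $g_0=0$.

The complement of $G_t$ is the disjoint union of the events $E_S=\{X_1,X_2\in S\}$, where $S$ ranges over the possible values of $S_t$ under $\pi_{greedy}$. Given an $E_S$ of positive probability, the pair has law $\Pr_S$, and the next greedy action splits it with probability $\delta(S)$. Proposition 2 thus gives

$$\Pr[A\mid E_S]\le k\,\delta(S)=k\Pr[G_{t+1}\mid E_S].$$

Multiplying by $\Pr[E_S]$ and summing over $S$, we obtain

$$r-g_t\;\le\;\Pr[A\setminus G_t]\;\le\;k\Pr[G_{t+1}\setminus G_t]\;=\;k\,(g_{t+1}-g_t).\tag{3}$$

Equivalently, $r-g_{t+1}\le(1-1/k)(r-g_t)$. Hence $r-g_l\le(1-1/k)^l\,r\le e^{-l/k}r$. Multiplying by $\mathbb P[S_0]$ and using (1) completes the proof. ∎

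Averaging over $\psi_0$ gives the same bounds for unconditional expectations. They also hold for the reward $1-\mathbb P[S_t]$, since adding the nonnegative constant $1-\mathbb P[S_0]$ to both rewards preserves them. Randomized strategies and randomized tie-breaking are covered by fixing the random choices and then averaging.

## IV. EXAMPLE

The following circuit shows why Theorem 1 must be stated in expectation. Two generators are each joined to one common sensor through a controllable contactor. Each generator is independently offline with probability $\eta\in(0,1/2)$ and healthy otherwise. The sensor reads admissible voltage when a closed contactor joins it to a healthy generator, and no voltage otherwise. Both contactors start open, so $S_0=\Omega$. The budget is $k=1$.

Closing neither contactor, only the first, only the second, or both gives no voltage with probability $q=1$, $\eta$, $\eta$, or $\eta^2$, respectively. By (2), the expected reduction is $2q(1-q)$. The maximizers are the two actions that close exactly one contactor. By symmetry, suppose that the greedy strategy closes the first. Let $\pi$ close the second, which is also optimal in expectation.

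Now let the first generator be healthy and the second offline. The greedy strategy reads admissible voltage and eliminates mass $\eta$. The strategy $\pi$ reads no voltage and eliminates mass $1-\eta$. The ratio is $1/9$ at $\eta=0.1$, and it tends to zero with $\eta$. No positive constant can therefore bound the ratio of realized reductions at every true state, even against a strategy that is optimal in expectation.

## V. CONCLUSIONS AND FUTURE DIRECTIONS

For a fixed state and noiseless measurements, the expected $1-1/e$ guarantee of [1] follows from a count on three states and the classical greedy recursion. The count holds for any prior and any number of outcomes.

With persistent sensor faults, the reward is no longer adaptive submodular and the guarantee in [6] is weaker. It would be interesting to know whether a similar count can simplify or improve that bound.

## APPENDIX

### A. Comparison with the submodularity proof

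Nothing in this appendix is used above. The proof in [1], together with the theorem of [2] on which it rests, has the following steps.

1. Show that the reward is adaptive monotone.
2. Derive the formula $\Delta(v\mid\psi_t)=\sum_y\tau_y-\big(\sum_y\tau_y^2\big)/\big(\sum_y\tau_y\big)$, where $\tau_y$ is the mass of the states of $S_t$ with outcome $y$.
3. Show that this expression is nondecreasing in each $\tau_y$, and deduce adaptive submodularity.
4. Use adaptive submodularity to bound the benefit of a whole $k$-step strategy by $k$ times the best one-step benefit.
5. Concatenate the competing strategy with a truncated greedy strategy, and use monotonicity to compare the result with the competitor alone.
6. Solve the resulting recursion.

In the present proof, Lemma 1 and one expectation replace steps 2–4. Steps 1 and 5 reduce to the inequality $\Pr[A]-\Pr[G_t]\le\Pr[A\setminus G_t]$ in (3). Step 6 is common to both proofs. The theory in [2] applies to many other rewards, whereas our argument is specific to this one.
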